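# How Large Must the Blocks of a Clustering Certificate Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The FORCE algorithm of Eisenach and Liu certifies a partition of $d$ variables into $K$ groups of size $m$ by a dual solution with semidefinite blocks of order $m$. In $G$-Latent models with $n$ samples and noise variance $\gamma$, its guarantee requires a separation of order $\gamma\sqrt{\log d/n}$. This can be polynomially more than the Peng-Wei (P-W) semidefinite program (SDP) needs. We determine what any certificate with small blocks can achieve. For $b\le\min\{n,d\}$, $n\ge m\min\{K,\sqrt b\}$ and groups of at least polylogarithmic size, the best $K$-means relaxation with polynomially many blocks of order $b$ becomes tight at separation $\gamma n^{-1/2}\min\{1,K/\sqrt b\}$, up to logarithmic factors. The lower bound is unconditional. It allows arbitrary auxiliary variables and relaxations designed with knowledge of the true partition. In this range, blocks of order up to $K^2$ are essentially no stronger than linear inequalities, and for $K\ge\sqrt m$ no certificate with the block size of FORCE improves its rate by more than logarithms.

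## 1 Introduction

A tight convex relaxation of $K$-means provides a proof that a partition is optimal. Checking that proof involves eigenvalue computations, so it is attractive to keep its semidefinite blocks small.

Eisenach and Liu (2018) follow this route for variable clustering. Their algorithm FORCE looks for a dual solution of the P-W SDP (Peng and Wei, 2007) with one block for each group. They prove that in $G$-Latent models such a solution exists with high probability when the separation satisfies

$$
\Delta\gtrsim\gamma\Big(\sqrt{\tfrac{\log d}{nm}}+\sqrt{\tfrac{d}{nm^2}}+\tfrac{d}{nm}\Big)+\sigma\sqrt{\tfrac{\log d}{n}},\tag{1}
$$

where $\sigma$ is $\gamma$ plus the largest latent variance. The full SDP is tight with the last term replaced by $\gamma\log d/n$ (Bunea et al., 2016).

The last term of (1) does not decrease as the groups grow. One might hope to remove it with better multipliers, further valid inequalities or auxiliary variables, while keeping the blocks small. We show that what is achievable with blocks of order $b$ is governed by

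$$
\Delta_b:=\frac{\gamma}{\sqrt n}\min\Big\{1,\frac{K}{\sqrt b}\Big\}.
$$

Our contributions are the following.

1. **A Lower Bound for All Block Relaxations.** If $n\ge m\min\{K,\sqrt b\}$, every relaxation with $R$ blocks of order $b$ fails to be tight at separations below a constant times $\Delta_b/\log^{12}(Rbd)$ (Theorem 4.1). The main step shows that one explicit random functional is nearly positive on every bounded matrix-valued function of order $b$, whatever its degree.
2. **A Matching Relaxation.** For $b\le\min\{n,d\}$, a relaxation with $O(d^3)$ blocks of order at most $b$ is tight once $\Delta\gtrsim\Delta_b\log d$ (Theorem 3.1).
3. **Extension to Small Samples.** For every $n\ge b$ we prove a lower bound of $\gamma/\sqrt{nb}$, up to logarithms (Theorem 5.1). It is sharp when $K$ or $b$ is bounded, and so for linear programs.

**Remark 1.1.** Take $n=d$, $K=d^{1/3}$ and $m=d^{2/3}$, and ignore logarithms. The P-W SDP is tight at separation $\gamma d^{-2/3}$. Every relaxation with polynomially many blocks of the size used by FORCE needs $\gamma d^{-1/2}$, a rate that a linear program already attains. At the other end, $\Delta_d=\gamma\sqrt{d/(nm^2)}$ when $K\le m$. For $n\ge d$, the second term of (1) is therefore unavoidable with blocks of order $d$.

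**Remark 1.2.** The lower bounds are asymptotic. Theorem 4.1 is informative when $\min\{m,d/\sqrt b\}\gg\log^{12}(Rbd)$, and we have not optimized the exponent. For $n<m\min\{K,\sqrt b\}$ our bounds can differ by a further factor of up to $\min\{K,\sqrt b\}$.

**Notation.** For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $|\cdot|_1$ and $|\cdot|_{\max}$ are entrywise norms. We set $\lambda_-(A)=\max\{0,-\lambda_{\min}(A)\}$, which is subadditive. For a scalar function, $\|\cdot\|_\ell$ is its $L^\ell$ norm. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants.

## 2 Preliminaries

### 2.1 Background

**The $G$-Latent Model.** The partition $G^*$ has $K\ge2$ groups of size $m\ge3$, so $d=Km$. A variable $u$ in group $a$ equals $Z_a+E_u$. Here $Z\sim N(0,C^*)$ and $E\sim N(0,\Gamma^*)$ are independent, and $\Gamma^*$ is diagonal with largest entry $\gamma$. Bold letters $\mathbf X_u,\mathbf Z_a,\mathbf E_u\in\mathbb R^n$ collect $n$ independent samples. Let $\Delta$ and $\bar\Delta$ be the minimum and maximum of $\mathbb E(Z_a-Z_{a'})^2$ over $a\ne a'$. They coincide when $C^*$ is a multiple of the identity.

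The matrix $B(G)$ has entries $1/|G_a|$ within each group $G_a$ and zeros elsewhere. Write $B^*=B(G^*)$. The $K$-means criterion maximizes $\langle-D,B(G)\rangle$, where $D=\hat\Gamma-\hat\Sigma$, $\hat\Sigma_{uv}=\langle\mathbf X_u,\mathbf X_v\rangle/n$, and $\hat\Gamma$ is diagonal.

Our lower bounds hold for any diagonal $\hat\Gamma$. For the upper bound we assume, as Eisenach and Liu do, that $|\hat\Gamma-\Gamma^*|_{\max}\lesssim\gamma\sqrt{\log d/n}$ with probability $1-O(1/d)$.

**Block Relaxations.** An *$(R,b)$-relaxation* is a set

$$
\mathcal C=\{U(y):\ y\in\mathcal Y,\ M_r(y)\succeq0\text{ for }r\in[R]\}
$$

that contains $B(G)$ for every partition $G$ into $K$ groups of size $m$. Here $\mathcal Y$ is an affine space of any dimension, $U$ and the $M_r$ are affine maps, and each $M_r$ is symmetric of order at most $b$. The relaxation may depend on $G^*$ and on the model parameters, but not on the sample. It is *tight* if $B^*$ maximizes $\langle-D,U\rangle$ over $\mathcal C$.

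Linear programs are the case $b=1$. A method that selects cuts adaptively from a fixed family is covered by counting the whole family.

The FORCE dual slack matrix is block diagonal along $G^*$. By weak duality, a FORCE certificate at $G^*$ proves tightness of

$$
\{U\ge0:\ U\mathbf 1=\mathbf 1,\ \operatorname{tr}U=K,\ U_{G_a^*,G_a^*}\succeq0\text{ for all }a\},
$$

which is a $(d^2+K,m)$-relaxation. The same holds for the certificate for unknown $K$, whose penalty serves as the trace multiplier.

### 2.2 Related Work

**Relaxations of $K$-means.** Tightness of the P-W SDP is studied by Awasthi et al. (2015), Bunea et al. (2016), Iguchi et al. (2017) and Chen and Yang (2021). Awasthi et al. and De Rosa et al. (2024) also give examples on which particular linear relaxations fail. These works analyze specific programs, whereas our lower bounds cover all programs of a given shape.

**Computational Barriers.** Even et al. (2025) and Carpentier and Verzelen (2026) prove low-degree lower bounds for clustering. Such bounds do not locate our threshold. In the setting of Remark 1.1, for instance, small blocks fail on instances that the P-W SDP solves.

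**Extended Formulations.** Lee et al. (2015) and Kothari and Lin (2026) treat problems on which all small SDPs fail. Fawzi and Parrilo (2013) bound the size of exact formulations with blocks of fixed order. Brown-Cohen and Raghavendra (2020) prove average-case bounds for linear programs on random constraint satisfaction problems.

The closest result we know is that of Song and Parrilo (2021), which extends Fawzi (2021). It shows that polynomially many blocks of order $b$ overestimate the Gaussian width of the unit-trace positive semidefinite matrices by a factor of about $\sqrt{d/b}$ or more. This is an analogue of our case $K=2$, and Section 5 is close in spirit to their degree-two argument. The factor $K$, and with it the transition at $b=K^2$, comes from the higher-degree construction of Section 4.

**Borrowed Ideas.** Our functional is a truncated, weighted form of the witness of Feige and Krauthgamer (2003). The peeling of a set into spread pieces follows Göös et al. (2016) and Kothari et al. (2017). The outlier removal is a matrix form of Dunagan and Vempala (2004). The two-cell constraints of Section 3 are dual to the block factor-width-two cone of Zheng et al. (2023).

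## 3 A Relaxation with Small Blocks

For a symmetric $U$, put $\kappa_{uv}=U_{uu}+U_{vv}-2U_{uv}$. Let $\mathcal C_{\rm LP}$ be defined by

$$
U\mathbf 1=\mathbf 1,\qquad\operatorname{tr}U=K,\qquad0\le U_{uv}\le U_{uu},\qquad\kappa_{uv}\le\kappa_{us}+\kappa_{sv}\quad\text{for all }u,v,s.
$$

Assign the variables independently and uniformly to $h=\lceil4d/b\rceil$ *cells*. Obtain $\mathcal C_b$ from $\mathcal C_{\rm LP}$ by requiring $U_{S,S}\succeq0$ whenever $S$ is a union of two cells and $|S|\le b$. This is an $(O(d^3),b)$-relaxation, and it does not depend on $G^*$.

**Theorem 3.1.** *There is a constant $c$ with the following property. If $b\le\min\{n,d\}$, $n\ge c\log d$ and $\Delta\ge c\,\Delta_b\log d$, then $B^*$ is the unique maximizer over $\mathcal C_b$ with probability $1-O(1/d)$.*

*Proof.* Write $u\sim v$ when $u$ and $v$ share a group of $G^*$. For $U\in\mathcal C_b$ let $o=\sum_{u\not\sim v}U_{uv}$. The equality constraints give

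$$
\sum_{u\sim v}(U_{uu}-U_{uv})=o,\qquad mU_{uu}-1=\sum_{v\sim u}(U_{uu}-U_{uv})-\sum_{v\not\sim u}U_{uv}.
$$

All summands are nonnegative. Hence $\sum_u|mU_{uu}-1|\le2o$, and

$$
|U-B^*|_1\le4o,\qquad\sum_{u\sim v}\kappa_{uv}=2o.\tag{2}
$$

Each probabilistic estimate below holds with probability $1-O(1/d)$, by standard tail bounds and a union bound.

Let $W_{uv}=\langle\mathbf E_u,\mathbf E_v\rangle/n-\hat\Gamma_{uv}$, and let $\zeta_{uv}\in\mathbb R^n$ be the difference of the latent vectors of $u$ and $v$. Our assumptions give $n\Delta\ge c\gamma\log d$. So for all $u\not\sim v$ we have $\|\zeta_{uv}\|^2\ge n\Delta/2$ and $|\langle\zeta_{uv},\mathbf E_u-\mathbf E_v\rangle|\le\|\zeta_{uv}\|^2/4$. Since $(U-B^*)\mathbf 1=0$,

$$
\begin{aligned}
\langle-D,U-B^*\rangle&=-\frac1{2n}\sum_{u\not\sim v}U_{uv}\big(\|\zeta_{uv}\|^2+2\langle\zeta_{uv},\mathbf E_u-\mathbf E_v\rangle\big)+\langle W,U-B^*\rangle\\
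&\le-\Delta o/8+\langle W,U-B^*\rangle.
\end{aligned}
$$

By (2), $o=0$ forces $U=B^*$. It therefore suffices to show $\langle W,U-B^*\rangle\lesssim o\,\Delta_b\log d$.

We have $|W|_{\max}\lesssim\gamma\sqrt{\log d/n}$. With (2), this settles the cases $b\le K^2$ and $b\le c'K\log d$, where $c'$ is a large constant.

In the remaining case, call the intersection of a group and a cell a *piece*. All pieces have size between $m/2h$ and $2m/h$, which is of order $b/K$. All cells then have size at most $b/2$. Let $P$ average over pieces, and put $\Pi=I-P$, so that $\Pi B^*=0$. Averaging the triangle inequality over $s\sim u$ gives

$$
\operatorname{tr}(\Pi U)=\sum_{\text{pieces }A}\frac1{2|A|}\sum_{u,v\in A}\kappa_{uv}\le\frac1m\sum_{u\sim s}\kappa_{us}=\frac{2o}m.
$$

The matrix $\Pi$ is block diagonal along cells, so $U'=\Pi U\Pi$ is positive semidefinite on every union $S$ of two cells. Since $\log d\le b\le n$, we also have $\omega:=\max_S\|W_{S,S}\|\lesssim\gamma\sqrt{b/n}$.

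A diagonal cell block contributes at most $\omega$ times its trace to $\langle W,U'\rangle$. The two off-diagonal blocks within $S$ contribute at most $\omega\operatorname{tr}U'_{S,S}$. Thus

$$
\langle\Pi W\Pi,U-B^*\rangle\le h\omega\operatorname{tr}U'\lesssim o\,\gamma K/\sqrt{nb}.
$$

Finally, $|W-\Pi W\Pi|_{\max}\le3|WP|_{\max}$. An entry of $WP$ averages $W_{uv}$ over $v$ in a piece. Conditioning on $\mathbf E_u$ gives $|WP|_{\max}\lesssim\gamma\sqrt{K\log d/(nb)}$, and (2) completes the proof. ∎

The first case of the proof also shows that $\mathcal C_{\rm LP}$ alone is tight once $\Delta\gtrsim\gamma\sqrt{\log d/n}$.

## 4 Theoretical Limits of Block Certificates

This section proves the main result.

**Theorem 4.1.** *Let $\Gamma^*=\gamma I$, $n\ge m\min\{K,\sqrt b\}$ and $L=\log(Rbd)$. There are absolute constants $c_1,c_2>0$ such that, if $\bar\Delta\le c_1L^{-12}\Delta_b$, every $(R,b)$-relaxation is tight with probability at most*

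$$
\frac{c_2L^{12}}{\min\{m,\ d/\sqrt b\}}.
$$

We construct a signed average of partitions. Section 4.1 shows that it nearly satisfies every block constraint. Section 4.2 shows that it has a larger objective value than $B^*$.

### 4.1 General Properties

Fix an integer $q$ with $1\le q\le\sqrt b$, and put $N=mq$ and $\rho=1/(4q)$. For a set $V\subseteq[m]$ of *rows*, consider configurations $z\in\{0,\dots,q\}^V$.

A *site* is a pair $i=(t,a)\in V\times[q]$, with indicator $x_i=1\{z_t=a\}$. A *transversal* is a set of sites with at most one in each row. An *edge* is a transversal of size two.

Call $p=(p_i)$ *admissible* if $0<p_i\le2\rho$. Let $\pi_p$ be the law with independent rows and $\pi_p(x_i=1)=p_i$. Each row then equals $0$ with probability at least $1/2$. We write $x_S=\prod_{i\in S}x_i$, and likewise $p_S$.

Every function of $z$ has a unique expansion over transversals,

$$
f=\sum_Sf_S\prod_{i\in S}(x_i-p_i),\qquad f_S=\mathbb E_p\Big[\prod_{i\in S}\partial_i\,f\Big],\qquad\partial_{(t,a)}f=f|_{z_t=a}-f|_{z_t=0}.
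$$

Within a row, the indicators have covariance $\operatorname{diag}(p)-pp^T\succeq\frac12\operatorname{diag}(p)$. Take the tensor product over rows and apply it to the coordinates of $fv$, for a vector $v$. For symmetric matrix-valued $f$ this gives

$$
\sum_S2^{-|S|}p_Sf_S^2\preceq\mathbb E_pf^2.\tag{3}
$$

Give the edges independent uniform signs $\xi_e$. For an edge set $H$, let $S(H)$ be the set of its endpoints and $\xi_H=\prod_{e\in H}\xi_e$. Define

$$
\mathcal L_p(f)=\sum_{|H|\le T}\beta^{|H|}\xi_H\,p_{S(H)}f_{S(H)},\tag{4}
$$

where $H$ ranges over edge sets for which $S(H)$ is a transversal. We write $\mathcal L$ when $V=[m]$ and $p\equiv\rho$. For every site $i$ and edge $e$,

$$
\mathcal L(1)=1,\qquad\mathcal L(x_i)=\rho,\qquad\mathcal L(x_e)=\rho^2(1+\beta\xi_e).\tag{5}
$$

Given $\eta\in(0,1/2]$, we use the parameters

$$
L_0=\log\frac{bN}\eta,\qquad T=\Big\lceil\log_2\frac{\sqrt{2b}}\eta\Big\rceil,\qquad\ell=\log\frac{(2N)^{4T}}{\eta^2},\qquad\beta=\frac{c_0\,q}{L_0^{12}\sqrt b},
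$$

where $c_0$ is a small absolute constant. Note that $T\lesssim L_0$ and $T\le\ell\lesssim L_0^2$. In particular $\beta\ell$ can be made smaller than any given constant.

**Theorem 4.2.** *If $M(z)$ is a symmetric $b\times b$ matrix with $0\preceq M(z)\preceq I$ for every $z$, then $\mathbb E_\xi\,\lambda_-(\mathcal L(M))\le13\eta$.*

The proof uses three lemmas. The first gives crude bounds.

**Lemma 4.3.** *Let $p$ be admissible.*

*(a) $\mathbb E_\xi\|\mathcal L_pf\|_F^2\le\mathbb E_p\|f\|_F^2$. The same holds with $2\beta$ in place of $\beta$.*

*(b) If $\|f\|\le1_\Omega$, then $\|\mathcal L_pf\|\le(2N)^{2T}\pi_p(\Omega)$.*

*Proof.* Let $|S|\ge2$. An edge set with $S(H)=S$ and $|H|\le T$ has at least $|S|/2$ edges, chosen among at most $2T^2$ pairs. So for $0\le2\alpha T\le1$,

$$
\sum_{S(H)=S,\ |H|\le T}\alpha^{2|H|}\le\sum_{j\ge|S|/2}(2\alpha^2T^2)^j\le(2\alpha T)^{|S|}.\tag{6}
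$$

Part (a) follows from orthonormality of the $\xi_H$, from (6), from $p_i\le1/2$ and from the trace of (3).

For (b), $f_S$ is a signed sum of $2^{|S|}$ conditional expectations, each given an event of probability at least $p_S$. Hence $p_S\|f_S\|\le2^{|S|}\pi_p(\Omega)$. The sum (4) has at most $N^{2T}$ terms, each with $|S(H)|\le2T$. ∎

The second lemma says that conditioning on a transversal $J$ nearly preserves the form of the functional. For sites $j$ in rows not met by $J$, put

$$
p'_j=p_j\prod_{i\in J}(1+\beta\xi_{ij}),\qquad\text{and let}\qquad\omega_J=\prod_{e\subseteq J}(1+\beta\xi_e).
$$

Distinct rows use disjoint signs, so $\mathbb E_\xi\pi_{p'}=\pi_p$ on these rows. Also $\omega_J>0$ and $\mathbb E\omega_J=1$. The variables $\omega_J$, $p'$ and the signs of edges avoiding $J$ are independent.

Let $\mathcal P_k$ be the set of $p$, on any set of rows, with $0<p_i\le\rho(1+\beta)^k$. Since $(1+2\beta)^{2\ell}\le2$, these are admissible for $k\le2\ell$.

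**Lemma 4.4.** *Let $p\in\mathcal P_k$ with $k\le T$, let $|J|\le\ell$, and let $g$ depend only on the rows not met by $J$. Then*

$$
\mathbb E_\xi\|\mathcal L_p(x_Jg)-p_J\omega_J\mathcal L_{p'}(g)\|_F^2\le2\cdot4^{-T}p_J^2\,\mathbb E_p\|g\|_F^2.
$$

*Proof.* Let $\mathcal L_p^\infty$ denote (4) without the restriction on $|H|$. Then $\mathcal L_p^\infty(x_S)=p_S\prod_{e\subseteq S}(1+\beta\xi_e)$. Checking on monomials gives

$$
\mathcal L_p^\infty(x_Jg)=p_J\omega_J\mathcal L_{p'}^\infty(g).
$$

View this as a multilinear polynomial in $\xi$. The matrix $Y_\beta=p_J\omega_J\mathcal L_{p'}(g)$ consists of its terms with at most $T$ edges avoiding $J$. The matrix $\mathcal L_p(x_Jg)$ consists of its terms with at most $T$ edges in total. Their difference is the part of $Y_\beta$ of degree greater than $T$.

Doubling $\beta$ multiplies the terms of degree $j$ by $2^j$. So the mean square of the difference is at most $4^{-T}\mathbb E\|Y_{2\beta}\|_F^2$. At parameter $2\beta$, the vector $p'$ is still admissible and $\mathbb E\omega_J^2\le(1+4\beta^2)^{\ell^2}\le2$. Now apply Lemma 4.3(a) conditionally on $p'$, and use $\mathbb E_\xi\pi_{p'}=\pi_p$. ∎

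The third lemma treats sets that no conditioning makes much more likely. Call $\Omega$ *$\mu$-spread* if $\pi_p(\Omega\mid x_J=1)\le16^{|J|}\mu$ for every transversal $J$, including the empty one.

**Lemma 4.5.** *Let $p$ be admissible, $e^{-\ell}\le\mu\le1$ and $0\preceq M\preceq I$. Every $\mu$-spread set $\Omega$ has a subset $\Omega'$, not depending on $\xi$, such that*

$$
\pi_p(\Omega\setminus\Omega')\le\mu/4,\qquad\mathbb E_\xi\lambda_-(\mathcal L_p(M1_{\Omega'}))\le2\eta\mu.
$$

Its proof is in Appendix A.

*Proof of Theorem 4.2.* For integers $0\le k\le2\ell$, let $\varepsilon_k$ be the least number such that

$$
\mathbb E_\xi\lambda_-(\mathcal L_p(M))\le\varepsilon_k\sqrt{\pi_p(M\ne0)}
$$

for all $p\in\mathcal P_k$ and all $0\preceq M\preceq I$. Lemma 4.3(a) gives $\varepsilon_k\le\sqrt b$.

Fix $k<T$, $p\in\mathcal P_k$ and $M$, and put $\mu=\pi_p(M\ne0)$. If $\mu<e^{-\ell}$, Lemma 4.3(b) bounds the left side by $\eta\sqrt\mu$. So assume $\mu\ge e^{-\ell}$.

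Start from $\Omega=\{M\ne0\}$. While some transversal $J$ has $\mu_J:=\pi_p(\Omega\mid x_J=1)>16^{|J|}\mu$, remove $\Omega_J=\Omega\cap\{x_J=1\}$ from $\Omega$. Each such $J$ has $1\le|J|\le\ell$. The removed sets are disjoint, so $\sum_Jp_J\mu_J\le\mu$ and

$$
\sum_J4^{|J|}p_J\sqrt{\mu_J}\le\sum_Jp_J\mu_J/\sqrt\mu\le\sqrt\mu.\tag{7}
$$

Write $M1_{\Omega_J}=x_Jg_J$. Then $\mathbb E_p\|g_J\|_F^2\le b\mu_J$ and $p'\in\mathcal P_{k+|J|}$. Lemma 4.4, independence and Jensen's inequality give

$$
\mathbb E\lambda_-(\mathcal L_p(M1_{\Omega_J}))\le p_J\,\varepsilon_{k+|J|}\,\mathbb E\sqrt{\pi_{p'}(g_J\ne0)}+\eta p_J\sqrt{\mu_J}\le p_J\sqrt{\mu_J}\,(\varepsilon_{k+|J|}+\eta).
$$

The set $\Omega$ left at the end is $\mu$-spread. Split it by Lemma 4.5. The part $\Omega'$ contributes at most $2\eta\mu$, and $\Omega\setminus\Omega'$ contributes at most $\varepsilon_k\sqrt\mu/2$. Summing all contributions and using (7),

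$$
\varepsilon_k\le\tfrac12\varepsilon_k+\max_{1\le j\le\ell}4^{-j}\varepsilon_{k+j}+3\eta.
$$

Hence $\varepsilon_k\le\max_j2^{-j}\varepsilon_{k+j}+6\eta$. The bound $\varepsilon_k\le2^{k-T}\sqrt b+12\eta$ holds for $k\ge T$, and it follows for smaller $k$ by downward induction. At $k=0$ it gives $\varepsilon_0\le13\eta$. ∎

### 4.2 Properties under the $G$-Latent Model

Rescale so that $\gamma=1$, and assume $q\le K-1$ and $N\le n$. Label $q+1$ of the groups $0,\dots,q$, and label the variables of group $a$ by $(t,a)$ for $t\in[m]$.

Let $G(z)$ be obtained from $G^*$ by exchanging $(t,0)$ and $(t,z_t)$ for every $t$. All groups keep size $m$. Define

$$
\Phi(z)=nm\,\langle-D,B(G(z))-B^*\rangle.
$$

The two partition matrices have the same diagonal, so $\hat\Gamma$ cancels. Thus $\Phi$ is the change in the total squared norm of the group sums.

For a site $i=(t,a)$ put $\delta_i=\mathbf X_{(t,a)}-\mathbf X_{(t,0)}$. The sum of group $0$ gains $\sum_ix_i\delta_i$, and the sum of group $a$ loses $\sum_tx_{(t,a)}\delta_{(t,a)}$. Before the exchange, the sum of group $a$ minus that of group $0$ is $\sum_t\delta_{(t,a)}$. On expanding, the terms $\|\delta_i\|^2$ cancel and

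$$
\Phi=2\sum_{e=\{i,j\}}\big[(1+s_e)x_ix_j-s_e(x_i+x_j)\big]\langle\delta_i,\delta_j\rangle,\tag{8}
$$

where $s_e$ indicates that $i$ and $j$ belong to the same group.

We read the signs off the noise. Order the $N$ sites row by row, and apply Gram-Schmidt to write $\mathbf E_i=\sum_{j\le i}g_{ij}\mathbf u_j$ with orthonormal $\mathbf u_j$. By the Bartlett decomposition the $g_{ij}$ are independent, with $g_{ij}\sim N(0,1)$ for $j<i$ and $g_{jj}\sim\chi_{n-j+1}$. For each edge with $j<i$, set $\xi_{ij}=\operatorname{sign}g_{ij}$. These signs are independent and uniform.

**Lemma 4.6.** *There are constants $c_3,c_4>0$ such that the following holds if $m\beta\ge1$ and $\mathbb E(Z_a-Z_0)^2\le c_3\beta/\sqrt n$ for all $a\in[q]$. With probability $1-O(1/(m\beta))$,*

$$
\mathcal L(\Phi)\ge c_4\beta m^2\sqrt n.
$$

*Moreover, $\mathbb E|\Phi(z)|\lesssim m^2\sqrt n$ for each fixed $z$.*

Its proof is in Appendix A.

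#### Proof of Theorem 4.1

Take $q=\min\{K-1,\lfloor\sqrt b\rfloor\}$ and $\eta=1/(13bR^2m^2)$. Then $L_0\lesssim L$ and $\beta\gtrsim L^{-12}\min\{1,K/\sqrt b\}$. It suffices to bound the probability of tightness by $O(1/(m\beta))$. We may assume $m\beta\ge1$, so Lemma 4.6 applies when $c_1$ is small.

For each $z$, fix a feasible $y(z)$ with $U(y(z))=B(G(z))$, and write $M_r(z)=M_r(y(z))$. These objects do not depend on the sample.

We normalize each block as in Kiefer and Wolfowitz (1960). Work on the span of the ranges of the $M_r(z)$, and choose a distribution $\nu_r$ on configurations that maximizes the determinant of $A_r=\mathbb E_{\nu_r}M_r$. First-order optimality gives $\operatorname{tr}(A_r^{-1}M_r(z))\le b$ for all $z$. So Theorem 4.2 applies to $b^{-1}A_r^{-1/2}M_rA_r^{-1/2}$, padded with zeros.

By Markov's inequality and a union bound, with probability at least $1-1/m$,

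$$
\mathcal L(M_r)\succeq-\frac{A_r}{Rm}\qquad\text{for all }r.
$$

Let $\nu=R^{-1}\sum_r\nu_r$, so that $\mathbb E_\nu M_r\succeq A_r/R$. Put

$$
\bar y=\frac{m\,\mathcal L(y)+\mathbb E_\nu y}{m+1}.
$$

Since $\mathcal L(1)=1$, this is an affine combination of the $y(z)$, and it lies in $\mathcal Y$. On the event above, $M_r(\bar y)\succeq0$ for every $r$. Thus $U(\bar y)\in\mathcal C$, and

$$
nm\,\langle-D,U(\bar y)-B^*\rangle=\frac{m\,\mathcal L(\Phi)+\mathbb E_\nu\Phi}{m+1}.
$$

By Lemma 4.6 and Markov's inequality, $m\mathcal L(\Phi)\ge c_4\beta m^3\sqrt n>|\mathbb E_\nu\Phi|$ except with probability $O(1/(m\beta))$. In that case $B^*$ is not a maximizer. ∎

## 5 Extension to Small Samples

The Gram-Schmidt step requires $n\ge mq$. When $q=1$ no conditioning takes place, and we can use the noise inner products directly. Only one pair of groups needs to be close.

**Theorem 5.1.** *Let $\Gamma^*=\gamma I$, $b\le n$ and $L=\log(Rbd)$. There are absolute constants $c_1,c_2>0$ such that, if $\Delta\le c_1\gamma L^{-12}/\sqrt{nb}$, every $(R,b)$-relaxation is tight with probability at most $c_2L^{12}\sqrt b/m+e^{-n}$.*

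*Proof.* Rescale to $\gamma=1$. Take $q=1$, with the two closest groups labeled $0$ and $1$, and $\eta$ as before. If $n\ge m$, Section 4 applies unchanged. So let $n<m$, and assume again that $m\beta\ge1$.

Write $\delta_t=\zeta+\sqrt2\,\mathbf g_t$, where $\zeta=\mathbf Z_1-\mathbf Z_0$ and the $\mathbf g_t$ are independent standard Gaussian vectors. Define

$$
\xi_{\{t,t'\}}=\langle\mathbf g_t,\mathbf g_{t'}\rangle/\sqrt n,\qquad\mathcal L'(f)=\mathbb E_pf+\beta\rho^2\sum_e\xi_ef_e,\qquad p\equiv\rho=\tfrac14.
$$

Lemma 4.3(b) holds for $\mathcal L'$ in expectation, because $\mathbb E|\xi_e|\le1$. Lemma 4.5 also holds for $\mathcal L'$, by Step 5 of its proof. Every set of measure $\mu$ is now $\mu$-spread, since conditioning on $x_J=1$ multiplies probabilities by at most $4^{|J|}$. The recursion in Theorem 4.2 therefore reduces to $\varepsilon_0\le\varepsilon_0/2+2\eta$ with $\varepsilon_0$ finite. So that theorem holds for $\mathcal L'$.

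By (8),

$$
\mathcal L'(\Phi)=\frac14\sum_{e=\{t,t'\}}(\beta\xi_e-3)\big(2\sqrt n\,\xi_e+\sqrt2\langle\zeta,\mathbf g_t+\mathbf g_{t'}\rangle+\|\zeta\|^2\big).
$$

In each of the three sums below, terms on disjoint edges are uncorrelated.

- The sum $\sum_e\xi_e^2$ has mean $\binom m2$ and variance $O(m^3)$.
- The sum $\sum_e\xi_e$ is centered with variance $\binom m2$.
- The part linear in $\zeta$ is centered with variance $O(m^3n\Delta)$.

Also $\|\zeta\|^2\le5n\Delta$ except with probability $e^{-n}$. For small $c_1$, $\Delta$ is at most a small multiple of $\beta/\sqrt n$. Chebyshev's inequality then gives $\mathcal L'(\Phi)\gtrsim\beta m^2\sqrt n$, except with probability $O(1/(m\beta))+e^{-n}$.

The bound on $\mathbb E|\Phi(z)|$ in Lemma 4.6 does not use $n\ge N$. We conclude as in the proof of Theorem 4.1. ∎

## 6 Conclusion

In the range of Theorems 3.1 and 4.1, the largest block of a polynomial-size $K$-means relaxation determines the best separation it can handle, up to logarithms. Nothing is gained over linear programming until the block order reaches $K^2$. From there to order $d$, the separation falls as $b^{-1/2}$. For $K\ge\sqrt m$, the additional term in the FORCE guarantee is thus a consequence of its block size.

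It remains open whether $\Delta_b$ is the threshold for all $n\ge b$ when both $K$ and $b$ are large. We also leave open the correct power of the logarithm, and we make no sharpness claim for $b>d$.

## References

- Awasthi, P., Bandeira, A., Charikar, M., Krishnaswamy, R., Villar, S. and Ward, R. (2015). Relax, no need to round: integrality of clustering formulations. *ITCS*.
- Bandeira, A., Lucca, K., Nizić-Nikolac, P. and van Handel, R. (2025). Matrix chaos inequalities and chaos of combinatorial type. arXiv:2412.18468.
- Brown-Cohen, J. and Raghavendra, P. (2020). Extended formulation lower bounds for refuting random CSPs. *SODA*.
- Bunea, F., Giraud, C., Royer, M. and Verzelen, N. (2016). PECOK: a convex optimization approach to variable clustering. arXiv:1606.05100.
- Carpentier, A. and Verzelen, N. (2026). Low-degree lower bounds for clustering in moderate dimension. arXiv:2602.23023.
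- Chen, X. and Yang, Y. (2021). Cutoff for exact recovery of Gaussian mixture models. *IEEE Trans. Inform. Theory*.
- de la Peña, V. and Giné, E. (1999). *Decoupling: From Dependence to Independence*. Springer.
- De Rosa, A., Khajavirad, A. and Wang, Y. (2024). On the power of linear programming for K-means clustering. arXiv:2402.01061.
- Dunagan, J. and Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces. *J. Comput. System Sci.*
- Eisenach, C. and Liu, H. (2018). Efficient, certifiably optimal clustering with applications to latent variable graphical models. arXiv:1806.00530.
- Even, B., Giraud, C. and Verzelen, N. (2025). Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647.
- Fawzi, H. (2021). On polyhedral approximations of the positive semidefinite cone. *Math. Oper. Res.*
- Fawzi, H. and Parrilo, P. (2013). Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity. arXiv:1311.2571.
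- Feige, U. and Krauthgamer, R. (2003). The probable value of the Lovász–Schrijver relaxations for maximum independent set. *SIAM J. Comput.*
- Göös, M., Lovett, S., Meka, R., Watson, T. and Zuckerman, D. (2016). Rectangles are nonnegative juntas. *SIAM J. Comput.*
- Iguchi, T., Mixon, D., Peterson, J. and Villar, S. (2017). Probably certifiably correct k-means clustering. *Math. Program.*
- Keller, N., Lifshitz, N. and Marcus, O. (2023). Sharp hypercontractivity for global functions. arXiv:2307.01356, version of July 2023.
- Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.*
- Kothari, P. and Lin, A. (2026). Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.
- Kothari, P., Meka, R. and Raghavendra, P. (2017). Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. *STOC*.
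- Lee, J., Raghavendra, P. and Steurer, D. (2015). Lower bounds on the size of semidefinite programming relaxations. *STOC*.
- Peng, J. and Wei, Y. (2007). Approximating K-means-type clustering via semidefinite programming. *SIAM J. Optim.*
- Song, D. and Parrilo, P. (2021). On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. arXiv:2105.02080.
- Zheng, Y., Sootla, A. and Papachristodoulou, A. (2023). Block factor-width-two matrices and their applications to semidefinite and sum-of-squares optimization. *IEEE Trans. Automat. Control*.

## A Proofs Omitted in Section 4

#### Proof of Lemma 4.5

Put

$$
\Lambda=4b\log(1+1/\eta),\qquad\theta=\beta\rho\sqrt\Lambda,\qquad\epsilon=\frac1{1024\,\ell},\qquad w=\frac{\epsilon^4}2.
$$

Then $b\le\Lambda\le e^\ell$ and $1/w\lesssim L_0^8$. Since $q^2\le b$, we also have $\beta/4\le\theta\lesssim c_0L_0^{-11.5}$.

Let $\mathsf N_\epsilon$ be the noise operator that keeps each row with probability $\epsilon$ and otherwise resamples it from $\pi_p$. It is self-adjoint, preserves positivity, and multiplies $f_S$ by $\epsilon^{|S|}$.

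**Step 1: Removing outliers.** Start with $\Omega'=\Omega$, and maintain $A=\mathbb E_p[M1_{\Omega'}]+\eta\mu I$. While some $z\in\Omega'$ has $\operatorname{tr}(A^{-1}M(z))>\Lambda/\mu$, delete it.

By concavity, a deletion lowers $\log\det A$ by at least $\pi_p(z)\Lambda/\mu$. Throughout, $\eta\mu I\preceq A\preceq(1+\eta)\mu I$, so the total decrease is at most $\Lambda/4$. The deleted measure is therefore at most $\mu/4$.

For the final $A$, the function $F=A^{-1/2}M1_{\Omega'}A^{-1/2}$ satisfies

$$
F\succeq0,\qquad\mathbb E_pF\preceq I,\qquad\operatorname{tr}F\le(\Lambda/\mu)1_\Omega.
$$

With $X=\mathcal L_pF-\mathbb E_pF$, we have $\mathcal L_p(M1_{\Omega'})=A^{1/2}(I+X)A^{1/2}-\eta\mu I$. Hence

$$
\lambda_-(\mathcal L_p(M1_{\Omega'}))\le\eta\mu+2\mu\|X\|^\ell.
$$

As $2e^{-\ell}\le\eta$, it remains to prove that $[X]:=(\mathbb E\|X\|^\ell)^{1/\ell}\le1/e$.

**Step 2: Smoothing the support.** For an assignment $y$ to $|y|$ rows, let $\chi_y$ be the corresponding restriction of $1_\Omega$. Fixing a row to $0$ costs a factor of at most $2$, so $\mathbb E_p\chi_y\le16^{|y|}\mu$. We claim that

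$$
\|\mathsf N_{\epsilon^2}\chi_y\|_\ell\le4e\,16^{|y|}\mu.\tag{9}
$$

Let $g_y=\mathsf N_\epsilon\chi_y$, $\tau=\max_y16^{-|y|}\|g_y\|_2$ and $\tau_y=16^{|y|}\tau$. A restriction of $g_y$ on $j\ge1$ further rows is an average of functions $g_{y'}$ with $|y'|=|y|+j$. Its $L^2$ norm is thus at most $16^j\tau_y$.

The function $f=g_y+\tau_y$ has $\tau_y\le\|f\|_2\le2\tau_y$, and its restrictions on $j$ rows have norm at most $32^j\|f\|_2$. Lemma B.1 gives

$$
\|\mathsf N_{\epsilon^2}\chi_y\|_\ell\le\|\mathsf N_\epsilon f\|_\ell\le2\tau_y.
$$

By Hölder's inequality and $\mu\ge e^{-\ell}$,

$$
\|g_y\|_2^2=\mathbb E_p[\chi_y\,\mathsf N_{\epsilon^2}\chi_y]\le(16^{|y|}\mu)^{1-1/\ell}\,2\tau_y\le2e\,16^{2|y|}\mu\tau.
$$

So $\tau\le2e\mu$, which proves (9).

**Step 3: Bounding the coefficients.** Let $\tilde F=\mathsf N_{\epsilon^2}F$ and $\phi=\mu^{-1}\mathsf N_{\epsilon^2}1_\Omega$. Then $\tilde F^2\preceq\Lambda\phi\tilde F$. For a unit vector $v$, the function $v^T\tilde Fv$ has mean at most $1$ and takes values in $[0,\Lambda/\mu]$. Hölder's inequality and (9) give

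$$
\mathbb E_p[\phi\,v^T\tilde Fv]\le4e(\Lambda/\mu)^{1/\ell}\le4e^3.
$$

Applying (3) to $\tilde F$ and then taking the trace,

$$
\Big\|\sum_Sw^{|S|}p_SF_S^2\Big\|\lesssim\Lambda,\qquad\sum_Sw^{|S|}p_S\|F_S\|_F^2\lesssim\Lambda^2.\tag{10}
$$

For a site $i$ we have $\|\partial_iF\|_F\le(\Lambda/\mu)(\chi_y+\chi_{y'})$, for two assignments $y,y'$ to its row. Applying (3) to $\mathsf N_{\epsilon^2}\partial_iF$ and using (9),

$$
\sum_{S\ni i}w^{|S|-1}p_{S\setminus i}\|F_S\|_F^2\lesssim\Lambda^2.\tag{11}
$$

**Step 4: Bounding $X$.** Split $X=X_2+X_3+X_{\ge4}$ according to $|S(H)|$. In Lemma B.2, the factor in front of the maximum is $O(L_0^{3s/2})$.

The term $X_2$ has degree one in $\xi$. Lemma B.2 and the first bound in (10) give $[X_2]\lesssim L_0^{1.5}\theta/w\lesssim L_0^{9.5}\theta$.

For $X_{\ge4}$, Lemma B.3, (6) and the second bound in (10) give

$$
[X_{\ge4}]^2\lesssim\Lambda^2\sum_{k\ge4}\Big(\frac{4\sqrt\ell\,T\beta\rho}w\Big)^k\le\sum_{k\ge4}\Big(\frac{4\sqrt\ell\,T\theta}w\Big)^k\lesssim(L_0^{10}\theta)^4.
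$$

The term $X_3$ consists of paths, of degree $s=2$, and triangles, of degree $s=3$. Apply Lemma B.2 to each part. By (10),

$$
\|\mathcal A_0\|=\|\mathcal A_s\|\lesssim\beta^2(\rho/w)^{3/2}\sqrt\Lambda\lesssim\theta^2w^{-3/2}.
$$

Now let $0<j<s$. Any two edges on three sites meet, so the row and column tuples of a nonzero block of $\mathcal A_j$ share a site. Assign each such block to one shared site, which writes $\mathcal A_j=\sum_i\mathcal A^{(i)}$.

The matrix $\mathcal A^{(i)}$ is supported on row and column tuples involving $i$, and each tuple involves at most four sites. By Cauchy-Schwarz, $\|\mathcal A_j\|\le4\max_i\|\mathcal A^{(i)}\|$. By (11),

$$
\|\mathcal A^{(i)}\|_F^2\lesssim\beta^4\sum_{S\ni i,\ |S|=3}p_S^2\|F_S\|_F^2\lesssim\frac{\beta^4\rho^4\Lambda^2}{w^2}=\frac{\theta^4}{w^2}.
$$

Hence $[X_3]\lesssim L_0^{4.5}\theta^2w^{-3/2}\lesssim L_0^{16.5}\theta^2$. For small $c_0$, the three bounds add up to at most $1/e$. This proves the lemma.

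**Step 5: The functional of Section 5.** Steps 1 to 3 apply to $\mathcal L'$ without change. Now

$$
X=\frac{\beta\rho^2}{\sqrt n}\sum_{t<t'}\sum_{k\le n}(\mathbf g_t)_k(\mathbf g_{t'})_k\,F_{\{t,t'\}}
$$

has degree two in $mn\le N^2$ Gaussian variables. By (10), $\|\mathcal A_0\|=\|\mathcal A_2\|\lesssim\theta/w$.

The matrix $\mathcal A_1$ is block diagonal in $k$. Each of its blocks has Frobenius norm $O((\theta/w)\sqrt{\Lambda/n})$, and $\Lambda/n\lesssim L_0$ because $b\le n$. Lemma B.2 gives $[X]\lesssim L_0^{11.5}\theta\lesssim c_0$, as required. ∎

#### Proof of Lemma 4.6

Let $\Delta'=\max_{a\in[q]}\mathbb E(Z_a-Z_0)^2$. For an edge $\{i,j\}$ we have $\mathbb E|\langle\delta_i,\delta_j\rangle|\lesssim n\Delta'+\sqrt n\lesssim\sqrt n$. For fixed $z$, the coefficients in (8) have absolute sum $O(m^2)$. This proves the last claim.

Let $\Psi$ be the symmetric $N\times N$ matrix that vanishes on pairs of sites in the same row and has entries

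$$
\Psi_{ij}=\rho^2(1+s_e)(1+\beta\xi_e)-2\rho s_e\qquad\text{for }e=\{i,j\}.
$$

For each site $i$, the sum of $|\Psi_{ij}|$ over the sites $j$ of one row is at most $3\rho$. In particular $|\Psi|_1\le m^2$.

Let $\mathbf E$ and $\mathbf Y$ be the $n\times N$ matrices with columns $\mathbf E_{(t,a)}$ and $\mathbf Z_a-\mathbf Z_0-\mathbf E_{(t,0)}$. They are independent, and $\Psi$ depends only on $\mathbf E$. By (5) and (8),

$$
\mathcal L(\Phi)=\operatorname{tr}(\mathbf E\Psi\mathbf E^T)+Q,\qquad Q=2\operatorname{tr}(\mathbf E\Psi\mathbf Y^T)+\operatorname{tr}(\mathbf Y\Psi\mathbf Y^T).
$$

**Step 1: The first term.** The deterministic part of $\Psi$ contributes a centered variable of variance $O(nm^2)$. The rest equals

$$
2\beta\rho^2\sum_{e=\{i,j\},\ j<i}(1+s_e)\Big(|g_{ij}|\,g_{jj}+\sum_{l<j}\xi_{ij}g_{il}g_{jl}\Big).
$$

The variables $\xi_{ij}g_{il}g_{jl}$ are centered and orthonormal. Their contribution has variance $O(\rho^4N^3)=O(nm^2)$.

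The terms $|g_{ij}|g_{jj}$ are nonnegative. Keep only those with $j\le q\lfloor m/2\rfloor<i$, and group them by $j$. This gives at least $N/3$ independent variables, each with mean of order $N\sqrt n$ and second moment $O(N^2n)$. By Chebyshev's inequality, for some constant $c_4>0$,

$$
\operatorname{tr}(\mathbf E\Psi\mathbf E^T)\ge3c_4\beta m^2\sqrt n
$$

except with probability $O(1/N+1/(m\beta)^2)$.

**Step 2: The term $Q$.** The $n$ samples in $\mathbf Y$ are independent $N(0,\Theta)$ vectors. The entry $\Theta_{ij}$ differs by at most $\Delta'$ from the indicator that sites $i$ and $j$ share a row. Hence, for $c_3\le c_4$,

$$
\mathbb E[Q\mid\mathbf E]=n\operatorname{tr}(\Psi\Theta)\ge-nm^2\Delta'\ge-c_4\beta m^2\sqrt n.
$$

We also have $|\Psi\Theta|_{\max}\le3\rho(1+m\Delta')$, so

$$
\operatorname{Var}(Q\mid\mathbf E)=4\operatorname{tr}(\mathbf E\Psi\Theta\Psi\mathbf E^T)+2n\operatorname{tr}\big((\Psi\Theta)^2\big)\lesssim(\|\mathbf E\|^2+n)\,m^2(1+m\Delta')^2.
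$$

Since $N\le n$, we have $\mathbb E\|\mathbf E\|^2\lesssim n$. Therefore $Q\ge-2c_4\beta m^2\sqrt n$ except with probability $O(1/(m\beta)^2+1/n)$. All the exceptional probabilities are $O(1/(m\beta))$, and adding the two steps proves the lemma. ∎

## B Some Technical Lemmas

**Lemma B.1** (Keller et al., 2023, Theorem 1.4). *Let $f$ be a real function on a finite product probability space, and let $r>1$ and $\ell\ge2$. Suppose that, for every $j$, each restriction of $f$ on $j$ coordinates has $L^2$ norm at most $r^j\|f\|_2$. Then $\|\mathsf N_\epsilon f\|_\ell\le\|f\|_2$ for $\epsilon\le\log\ell/(32r\ell)$.*

The result is stated there for identically distributed coordinates. To obtain the form above, let each coordinate be a copy of the whole product space and read only the relevant component.

**Lemma B.2.** *Let $X=\sum_{|H|=s}A_H\prod_{e\in H}h_e$ with $s\le3$. Here the $h_e$ are $N'$ independent uniform signs or $N'$ independent standard Gaussians, and the $A_H$ are symmetric of order $b$. For $0\le j\le s$, let $\mathcal A_j$ be the block matrix with rows indexed by $(e_1,\dots,e_j)$, columns indexed by $(e_{j+1},\dots,e_s)$ and blocks $A_{\{e_1,\dots,e_s\}}$, taken to be zero when an index repeats. Then for $\ell\ge2$,*

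$$
(\mathbb E\|X\|^\ell)^{1/\ell}\lesssim\big(\ell\log(b+N')\big)^{s/2}\max_j\|\mathcal A_j\|.
$$

The bound on $\mathbb E\|X\|$ is Theorems 2.1 and 2.4 of Bandeira et al. (2025). The factor $\ell^{s/2}$ is the moment comparison for chaoses with values in a normed space (de la Peña and Giné, 1999, Section 3.2). Note that $\|\mathcal A_0\|^2=\|\mathcal A_s\|^2=s!\,\|\sum_HA_H^2\|$.

**Lemma B.3.** *For independent uniform signs, matrices $A_H$ and $\ell\ge2$,*

$$
\Big(\mathbb E\Big\|\sum_H\xi_HA_H\Big\|_F^\ell\Big)^{2/\ell}\le\sum_H\ell^{|H|}\|A_H\|_F^2.
$$

*Proof.* Apply the triangle inequality in $L^{\ell/2}$ to the sum of squared entries, and then Bonami's hypercontractive inequality to each entry. ∎
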